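# LARGE DEVIATIONS OF EMPIRICAL MEASURES OVER INFINITE PARTITIONS

Claude

*Autonomous unpublished manuscript*

Stone's upper bound for large deviations of an empirical measure uses finite partitions and needs no condition on the set considered. We find the sharp bound for a countably infinite partition. Its exponent is a weighted mean of Stone's exponent and the information of the set on the partition, the first weight being the convergence exponent of the cell probabilities $p_i$. In particular, on a countable space, Sanov's upper bound holds for every set if and only if $\sum p_i^t<\infty$ for all $t>0$. We also obtain the second-order term of the worst case for geometric, Poisson and Zipf cell probabilities.

*AMS subject classifications.* Primary 60F10; Secondary 62G20.

*Key words and phrases.* Sanov's theorem, infinite partitions, convergence exponent, likelihood ratio test, Bahadur efficiency.

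**1. Introduction and summary.** Stone (1974, Corollary 2.1) proved the following result: *If $P_n$ is the empirical measure of $n$ independent observations from a distribution $P$ on a space $X$, then for any set $\Omega$ of probability measures*

$$P(P_n\in\Omega)\le\exp\{-nI(\Omega,\sup)+o(n)\}.\tag{1.1}$$

Here $I(Q)=\int\log(dQ/dP)\,dQ$, and $I(Q,D_k)$ is the same quantity computed on a partition $D_k$ of $X$ into $k$ cells of positive probability. The infima of these over $Q\in\Omega$ are $I(\Omega)$ and $I(\Omega,D_k)$, and $I(\Omega,\sup)$ is the supremum of $I(\Omega,D_k)$ over all finite partitions.

Stone ends with two sets that his condition for $I(\Omega,\sup)=I(\Omega)$ does not cover. One is a half-space for the mean of an unbounded variable. The other is $\{Q\mid I(Q)\ge b\}$ when $P$ has infinite support. For both, $I(\Omega,\sup)=0$, although a partition with infinitely many cells may detect them. We ask what becomes of (1.1) when such a partition is allowed. One cannot let $k\to\infty$ in the proof, because the multinomial estimate of Hoeffding (1965) on which it rests has a remainder of order $k\log n$.

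*Additional notation.* Throughout, $D=\{X_1,X_2,\dots\}$ is a measurable partition of $X$, with $p_i=P(X_i)$ and $p_1\ge p_2\ge\dots>0$. We write $\ell_i=\log(1/p_i)$ and

$$I(Q,D)=\sum_iQ(X_i)\log\{Q(X_i)/p_i\},\qquad I(\Omega,D)=\inf_{Q\in\Omega}I(Q,D),$$

$$e_n(\Omega)=-n^{-1}\log P(P_n\in\Omega),\qquad \gamma=\inf\Big\{t>0\;\Big|\;\sum_ip_i^t<\infty\Big\}.$$

Outer probability is used if necessary. The convergence exponent $\gamma$ lies in $[0,1]$. It is $0$ for geometric and Poisson probabilities, and $1/s$ when $p_i\sim ci^{-s}$.

The answer to our question, proved in Section 2, is:

THEOREM 1. *For every $\Omega$, with the convention $0\cdot\infty=0$,*

$$\liminf_n e_n(\Omega)\ge\gamma I(\Omega,\sup)+(1-\gamma)I(\Omega,D).$$

This improves (1.1) whenever $\gamma<1$ and $I(\Omega,D)>I(\Omega,\sup)$. Section 3 shows that it cannot itself be improved, for any $P$ and $D$. To describe the extremal sets completely, put $G(s)=\sum\{p_i\mid p_i\le s\}$. Let $\gamma_n$ be the least $t\in[0,1]$ such that

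$$G(e^{-u}/n)\le e^{-(1-t)u}\quad\text{for all }0\le u\le n,$$

and let $\gamma_*=\liminf\gamma_n$.

THEOREM 2. *Let $0\le a<b<\infty$. Take a cell $A$ of $D$ with $P(A)<e^{-a}$, put $D_2=\{A,A^c\}$, and let*

$$\Omega=\{Q\mid I(Q,D_2)\ge a,\ I(Q,D)\ge b\}.$$

*Then $I(\Omega,\sup)=a$, $I(\Omega,D)=I(\Omega)=b$, and*

$$\liminf_n e_n(\Omega)=\gamma a+(1-\gamma)b,\qquad \limsup_n e_n(\Omega)=\gamma_*a+(1-\gamma_*)b.$$

So the exponent has a limit exactly when $\gamma_*=\gamma$. Lemma 3.1 shows that this holds under a very weak regularity condition, but not always. The choice $a=0$ settles Stone's second example on countable spaces.

COROLLARY. *Let $X$ be countably infinite, with point masses $p_i>0$. The following are equivalent:*

(i) $\liminf e_n(\Omega)\ge I(\Omega)$ *for every* $\Omega$;

(ii) $e_n(\{Q\mid I(Q)\ge b\})\to b$ *for some, or equivalently all,* $b>0$;

(iii) $\sum p_i^t<\infty$ *for every* $t>0$.

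We next ask what replaces Hoeffding's $O(\log n)$. The largest set with $I(\Omega,D)=b$ is $\{Q\mid I(Q,D)\ge b\}$, so the worst remainder is the $r_n(b)$ defined by

$$P\{I(P_n,D)\ge b\}=\exp\{-(1-\gamma)nb+r_n(b)\}.$$

Put $w(m)=m^me^{-m}/m!$, with $w(0)=1$. Let $W(v)$ be the sum of $\prod_iw(m_i)$ over all sequences of non-negative integers with $\sum m_i\ell_i\le v$. Let $N(\lambda)$ be the number of cells with $\ell_i\le\lambda$.

THEOREM 3. *Suppose $\gamma=0$.*

(i) *Given $0<\varepsilon<b_1$, there is a $C$ such that, for all large $n$ and all $b\in[\varepsilon,b_1]$,*

$$\log W(n(b-\varepsilon))-C\log n\le r_n(b)\le\log W(n(b+\varepsilon))+C\log n.$$

*Moreover $r_n(b)/\log n\to\infty$ for every $b>0$.*

(ii) *If $N$ varies regularly with index $\rho>0$, and $\lambda(v)N(\lambda(v))\sim v$ as $v\to\infty$, then locally uniformly in $b>0$,*

$$r_n(b)\sim\Big(1+\frac1\rho\Big)(\rho c_\rho)^{1/(1+\rho)}\frac{nb}{\lambda(nb)},\qquad c_\rho=\int_0^1\frac{(y-1-\log y)^\rho}{1-y}\,dy.$$

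Since $c_1=\pi^2/6-1$, geometric probabilities $p_i\propto e^{-\theta i}$ give

$$P\{I(P_n,D)\ge b\}=\exp\Big\{-nb+(2+o(1))\sqrt{(\pi^2/6-1)\,nb/\theta}\Big\}.\tag{1.2}$$

For Poisson probabilities, $N(\lambda)\sim\lambda/\log\lambda$, and $r_n(b)\sim2\{(\pi^2/3-2)nb/\log n\}^{1/2}$.

THEOREM 4. *If $p_i\sim ci^{-1/\gamma}$ with $c>0$ and $0<\gamma<1$, then for every $b>0$,*

$$r_n(b)\sim2\,(\gamma e^{\gamma-1}c^\gamma b)^{1/2}\,n^{(1+\gamma)/2}.$$

Theorems 3 and 4 are proved in Sections 4 and 5. Section 6 treats earlier work and the likelihood ratio test.

**2. Proof of Theorem 1.** Write $n_i=nP_n(X_i)$. We use three standard facts, which hold for finite partitions also.

(P1) A count vector $(n_i)$ has probability $w(n)^{-1}\prod_iw(n_i)\exp\{-nI(P_n,D)\}$. The function $w$ decreases, and $w(m)\ge\max\{e^{-m},1/(e\sqrt m)\}$ for $m\ge1$.

(P2) $\sum Q(X_i)g_i\le I(Q,D)+\log\sum p_ie^{g_i}$ whenever $(g_i)$ is bounded below.

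(P3) Refining a partition does not decrease the information of $Q$ on it, which never exceeds $I(Q)$.

Put $\phi(m,\mu)=m\log(m/\mu)-m+\mu$ and

$$F_t(\mu)=\sum_{m\ge0}w(m)e^{-t\phi(m,\mu)}.$$

For a set $S$ of indices, let $H_S$ be the event that $n_i=0$ for all $i\notin S$.

LEMMA 2.1. *For $0<t<1$,*

$$E[\exp\{(1-t)nI(P_n,D)\};H_S]\le e\sqrt n\prod_{i\in S}F_t(np_i).\tag{2.1}$$

*Also $F_t(\mu)\le2/t$ for all $\mu>0$, and*

$$F_t(\mu)\le1+e^{t-1}\mu^t+C_t\mu^{2t}\qquad(\mu\le1),\tag{2.2}$$

*where $C_t$ is bounded for $t$ bounded away from $0$. Hence $\log F_t(\mu)\le C'_t\min\{1,\mu^t\}$.*

PROOF. We have $nI(P_n,D)=\sum_i\phi(n_i,np_i)$. By (P1), the left side of (2.1) is the sum of $w(n)^{-1}\prod_iw(n_i)e^{-t\phi(n_i,np_i)}$ over the count vectors in $H_S$. The factors with $i\notin S$ are at most $1$. Dropping them and the constraint $\sum n_i=n$ gives (2.1).

A Poisson variable $Y$ of mean $\mu$ has $P(Y=m)=w(m)e^{-\phi(m,\mu)}$. Chernoff's bound on each tail gives $P\{\phi(Y,\mu)\ge u\}\le2e^{-u}$. So

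$$F_t(\mu)=Ee^{(1-t)\phi(Y,\mu)}\le1+2(1-t)/t\le2/t.$$

Finally, $F_t(\mu)\le1+\sum_{m\ge1}w(m)(e\mu/m)^{tm}$, which gives (2.2) with $C_t=\sum_{m\ge2}(e/m)^{tm}$. ∎

LEMMA 2.2. *Given $D_k$ and $0<t<1$, there is a $C$ such that, for all $S$ and all $n\ge2$,*

$$\log E\big[e^{n\{tI(P_n,D_k)+(1-t)I(P_n,D)\}};H_S\big]\le C\log n+C\sum_{i\in S}\min\{1,(np_i)^t\}.$$

PROOF. Let $Y_1,\dots,Y_k$ be the cells of $D_k$, and let $h_j$ observations fall in $Y_j$. Let $I_j$ be the information of their empirical measure, relative to $P(\cdot\mid Y_j)$, on the cells $X_i\cap Y_j$. Null cells are almost surely empty and are ignored. By (P3) and the chain rule,

$$nI(P_n,D)\le nI(P_n,D_k)+\sum_jh_jI_j.$$

The exponent in the lemma is therefore at most $nI(P_n,D_k)+(1-t)\sum_jh_jI_j$.

Given which observations fall in each $Y_j$, the $k$ groups are independent. Apply Lemma 2.1 to each non-empty group, using $h_jP(X_i\mid Y_j)\le np_i/P(Y_j)$. It remains to note that $Ee^{nI(P_n,D_k)}\le(n+1)^k$, since each count vector on $D_k$ has probability at most $e^{-nI(P_n,D_k)}$. ∎

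If $\gamma=1$, Theorem 1 is (1.1). Otherwise take $\gamma<t<1$ and let $S$ contain all indices. The bound in Lemma 2.2 is then $O(n^t)$, and Markov's inequality gives

$$P(P_n\in\Omega)\le\exp\big[-n\{tI(\Omega,D_k)+(1-t)I(\Omega,D)\}+O(n^t)\big].$$

Let $n\to\infty$, then $t\downarrow\gamma$, and take the supremum over $D_k$.

**3. Proof of Theorem 2.** We begin with the numbers $\gamma_n$.

LEMMA 3.1. (i) $\limsup\gamma_n=\gamma$.

(ii) *Suppose that $v_j\uparrow\infty$, $\log v_{j+1}=o(v_j)$ and $G(e^{-v_j})\ge\exp\{-(1-\gamma)v_j+o(v_j)\}$. Then $\gamma_*=\gamma$. In particular, $\gamma_*=\gamma$ if $(\log i)/\ell_i$ converges.*

(iii) *For each $\gamma\in(0,1)$ there are cell probabilities with exponent $\gamma$ and $\gamma_*=0$.*

PROOF. (i) If $\gamma<t<1$, then $G(s)\le s^{1-t}\sum p_i^t$. So $\gamma_n\le t$ as soon as $n^{1-t}\ge\sum p_i^t$.

Conversely, suppose $\gamma_n\le s<t<1$ for all large $n$. The cells with $e^{-n-1}/(n+1)<p_i\le e^{-n}/n$ contribute at most $\{(n+1)e^{n+1}\}^{1-t}e^{-(1-s)n}$ to $\sum p_i^t$. This is summable in $n$, so $\gamma\le t$.

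(ii) For $v_j\le n<v_{j+1}$, take $u=v_j-\log n\sim v_j$ in the definition of $\gamma_n$. This gives $1-\gamma_n\le1-\gamma+o(1)$.

If $(\log i)/\ell_i$ converges, its limit is $\gamma$, and by (i) we may assume $\gamma>0$. Let $i$ be the first index with $\ell_i\ge j$. Then $\log i\sim\gamma j$, $\ell_{2i}\sim j$ and $G(e^{-j})\ge ip_{2i}$. So $v_j=j$ satisfies the hypothesis.

(iii) Put $v_1=1$ and $v_{j+1}=e^{3v_j}$. For each $j$ take $\lceil e^{\gamma v_j}\rceil$ cells of probability $ce^{-v_j}$, where $c$ is a normalising constant. The exponent is $\gamma$. For $n=\lceil e^{2v_j}\rceil$ with $j$ large, $G(1/n)=O(e^{-(1-\gamma)v_{j+1}})$ is less than $e^{-n}$. Hence $\gamma_n=0$. ∎

From now on $\Omega$ is the set in Theorem 2. Write $d(q)$ for the value of $I(Q,D_2)$ when $Q(A)=q$.

LEMMA 3.2. $I(\Omega,\sup)=a$, $I(\Omega,D)=I(\Omega)=b$, *and* $\limsup e_n(\Omega)\le b$.

PROOF. Choose $q\in[P(A),1)$ with $d(q)=a$. For $X_j\ne A$ and $0\le\eta\le1$, put

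$$R_{j,\eta}=qP(\cdot\mid A)+(1-q)\{(1-\eta)P(\cdot\mid A^c)+\eta P(\cdot\mid X_j)\}.$$

Its density is constant on the cells of the partition $D_3$ formed by $A$, $X_j$ and the rest of $X$. So its information on $D_3$ and on $D$ equals $I(R_{j,\eta})$. This number is continuous in $\eta$, equals $a$ at $\eta=0$, and is at least $(1-q)\eta\ell_j-\log2$ by (P2).

Hence for large $j$ there is an $\eta_j$ with $I(R_{j,\eta_j})=b$, and $\eta_j\to0$. These measures lie in $\Omega$, so $I(\Omega,D)=I(\Omega)=b$. They converge in total variation to a measure of information $a$. Thus $I(\Omega,D_k)\le a$ for every $D_k$, with equality for $D_2$.

Now repeat the construction with $a+\varepsilon$ and $b+\varepsilon$, for small $\varepsilon>0$. Fix one resulting measure $Q$, and round the values of $nQ$ on $D_3$ to integers with sum $n$. These counts have probability $\exp\{-n(b+\varepsilon)+o(n)\}$. For large $n$ they force $P_n\in\Omega$, by (P3). ∎

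The next lemma obtains the excess $b-a$ more cheaply, from $o(n)$ observations in rare cells.

LEMMA 3.3. *Fix $0\le t<1$ and an integer $M\ge1$. Along any sequence of $n\to\infty$ with $\gamma_{\lfloor n/M\rfloor}>t$,*

$$\limsup e_n(\Omega)\le ta+(1-t)b+1/M.$$

PROOF. Put $\nu=\lfloor n/M\rfloor$. There is a $u\in[0,\nu]$ such that the union $B$ of the cells with $p_i\le e^{-u}/\nu$ has $P(B)>e^{-(1-t)u}$. Since $P(B)\le G(1/\nu)\to0$, we have $u\to\infty$, and $B$ is eventually disjoint from $A$. For large $n$, each cell in $B$ satisfies

$$\log(1/np_i)\ge u':=u-\log(2M).$$

Put $m=\lceil n(b-a)/u'\rceil=o(n)$, and fix $q'\in(q,1)$, so that $d(q')>a$. Consider the event that the first $m$ observations lie in $B$, exactly $\lfloor nq'\rfloor$ of the others lie in $A$, and the rest lie in $A^c\setminus B$. By Stirling's formula its probability is

$$P(B)^m\exp\{-nd(q')+o(n)\}.$$

On this event, $I(P_n,D_2)=d(q')+o(1)$. The cells in $B$ contribute at least $mu'\ge n(b-a)$ to $nI(P_n,D)$. The other cells contribute at least $nd(q')+o(n)$, by the log-sum inequality. So the event implies $P_n\in\Omega$ for large $n$.

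Finally,

$$-m\log P(B)\le(1-t)n(b-a)u/u'+u,$$

where $u/u'\to1$ and $u\le n/M$. Let $q'\downarrow q$. ∎

If $0\le t<\gamma$, Lemma 3.1(i) shows that Lemma 3.3 applies along a subsequence. If $0\le t<\gamma_*$, it applies to all large $n$. Letting $M\to\infty$ and increasing $t$, we get

$$\liminf e_n(\Omega)\le\gamma a+(1-\gamma)b,\qquad\limsup e_n(\Omega)\le\gamma_*a+(1-\gamma_*)b.$$

When the exponent concerned is $0$, Lemma 3.2 supplies the inequality instead. Theorem 1 reverses the first inequality. It remains to reverse the second.

LEMMA 3.4. $\limsup e_n(\Omega)\ge\gamma_*a+(1-\gamma_*)b$.

PROOF. If $\gamma_*=1$, use (1.1). Otherwise fix $\gamma_*<s<t<1$ and an integer $M>b/(1-s)$. Let $\nu\to\infty$ through integers with $\gamma_\nu\le s$. Put $n=\lfloor\nu/M\rfloor$ and $S=\{i\mid p_i>e^{-\nu}/\nu\}$. For large $n$,

$$P(H_S^c)\le ne^{-(1-s)\nu}\le e^{-nb}.$$

Grouping the cells according to $e^{-j-1}<\nu p_i\le e^{-j}$, we find

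$$\sum_{i\in S}\min\{1,(np_i)^t\}\le\sum_i\min\{1,\nu p_i\}+\nu\sum_{j=0}^{\nu-1}e^{(1-t)(j+1)}\min\{G(1/\nu),e^{-(1-s)j}\}.$$

Both terms are $o(\nu)$ by dominated convergence. Lemma 2.2 and Markov's inequality give

$$P(P_n\in\Omega)\le e^{-nb}+\exp[-n\{ta+(1-t)b\}+o(n)]$$

along this sequence. Since $t$ may be taken arbitrarily near $\gamma_*$, the lemma follows. ∎

This proves Theorem 2. For the Corollary, take $D$ to be the partition into points. Theorem 1 gives (iii) ⇒ (i), and Theorem 2 with $a=0$ gives the remaining implications.

**4. Proof of Theorem 3.** Since $\gamma=0$, for every $t>0$ we have

$$Z(t):=\int_{[0,\infty)} e^{-tv}\,dW(v)=\prod_i\sum_{m\ge0}w(m)p_i^{tm}\le\prod_i(1-p_i^t)^{-1}<\infty.$$

Given $K$, a *tail* is a sequence $\mathbf m=(m_i)_{i>K}$ of non-negative integers with finite sum. Write $w(\mathbf m)=\prod w(m_i)$ and $L(\mathbf m)=\sum m_i\ell_i$. In the next two lemmas the $O$ terms are uniform for $b\in[\varepsilon,b_1]$.

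LEMMA 4.1. $r_n(b)\le\log W(n(b+\varepsilon))+O(\log n)$.

PROOF. Choose $t>0$ with $t(2b_1+2\varepsilon+1)\le\varepsilon$, and then $K$ with $\sum_{i>K}p_i^t\le t$. Apply (P2) with $g_i=(1-t)\ell_i$ for $i>K$ and $g_i=0$ otherwise. It shows that a count vector with tail $\mathbf m$ has

$$nI(P_n,D)\ge(1-t)L(\mathbf m)-tn.$$

If $L(\mathbf m)>v:=n(b+\varepsilon)$, the right side is at least $nb+tL(\mathbf m)$. At most $(n+1)^K$ count vectors share a tail. Splitting the sum of the probabilities (P1) according as $L(\mathbf m)\le v$ or not, we obtain

$$P\{I(P_n,D)\ge b\}\le e\sqrt n\,(n+1)^Ke^{-nb}\{W(v)+Z(t)\}.$$

As $W(v)\ge1$, the lemma follows. ∎

LEMMA 4.2. $r_n(b)\ge\log W(n(b-\varepsilon))-O(\log n)$.

PROOF. Choose $K$ so large that $\bar p=p_1+\dots+p_K$ exceeds $e^{-\varepsilon/2}$ and $\ell_K>2(b_1+\log2)$. Take any tail with $L(\mathbf m)\le v:=n(b-\varepsilon)$. It uses fewer than $n/2$ observations, and contributes at most $L(\mathbf m)$ to $nI(P_n,D)$. We shall place the remaining $h>n/2$ observations in the first $K$ cells so that $nI(P_n,D)$ only just reaches $nb$.

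First place them in proportion to $p_1,\dots,p_K$, up to rounding. They contribute

$$h\log\{h/(n\bar p)\}+o(n)\le n\varepsilon/2+o(n),$$

uniformly in $\mathbf m$. So $I(P_n,D)<b$ for large $n$. Now move them to $X_K$, one at a time. When all have been moved, (P2) gives $I(P_n,D)\ge\ell_K/2-\log2>b$.

Each move changes $nI(P_n,D)$ by at most $2(1+\ell_K+\log n)$. Hence some count vector with tail $\mathbf m$ satisfies

$$nb\le nI(P_n,D)\le nb+O(\log n).$$

By (P1) its probability is at least $w(\mathbf m)w(n)^K\exp\{-nb-O(\log n)\}$. Sum over the tails, and use

$$W(v)\le\prod_{i\le K}(1+v/\ell_i)\sum_{L(\mathbf m)\le v}w(\mathbf m).\qquad∎$$

For every fixed $K$, the sequences with $m_i\le v/(K\ell_i)$ for $i\le K$ and $m_i=0$ otherwise show that $W(v)\ge\text{const}\cdot v^{K/2}$ for large $v$. Thus $\log W(v)/\log v\to\infty$, which completes part (i).

For part (ii), put $u(y)=y-1-\log y$ for $0<y<1$. The classical identity $\sum_m m^m(ye^{-y})^m/m!=(1-y)^{-1}$ reads

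$$\log\sum_mw(m)e^{-mu(y)}=\int_0^y\frac{dz}{1-z}.$$

The function $u$ decreases from $\infty$ to $0$. Summing over the cells therefore gives

$$\log Z(t)=\int_0^1N(u(y)/t)\,\frac{dy}{1-y}.$$

Since $N$ vanishes near $0$, Potter's bounds give $N(u/t)/N(1/t)\le C\max\{u^{\rho/2},u^{2\rho}\}$ for all $u>0$ and small $t$. By dominated convergence, $\log Z(t)\sim c_\rho N(1/t)$ as $t\downarrow0$.

We now use Kohlbecker's Tauberian theorem (Bingham, Goldie and Teugels (1987), Theorem 4.12.1) in the following form. *Let a measure on $[0,\infty)$ have distribution function $W$ and finite Laplace transform $Z(t)$, $t>0$. Suppose $\log Z(t)\sim cN(1/t)$ as $t\downarrow0$, where $c>0$ and $N$ varies regularly with index $\rho>0$. Then*

$$\log W(v)\sim(1+1/\rho)(\rho c)^{1/(1+\rho)}v/\lambda(v),\quad\text{where }\lambda(v)N(\lambda(v))\sim v.$$

The right side varies regularly with index $\rho/(1+\rho)$. So part (i), with $\varepsilon\downarrow0$, and the uniform convergence theorem for regularly varying functions give part (ii).

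**5. Proof of Theorem 4.** Put $\kappa=\gamma e^{\gamma-1}c^\gamma$ and $m=\lceil(\kappa bn^{1+\gamma})^{1/2}\rceil$. Then $n^\gamma=o(m)$ and $m=o(n)$. We must show that $r_n(b)\sim2m$.

For the upper bound, use Lemma 2.1 with $t=\gamma+s$ and $s=m/(nb)$. The cells with $np_i>1$ number $(1+o(1))(cn)^\gamma$. As $s\log n\to0$, comparison with integrals gives

$$\sum_{np_i\le1}(np_i)^t\sim\gamma(cn)^\gamma/s,\qquad\sum_{np_i\le1}(np_i)^{2t}=O(n^\gamma).$$

Hence $\sum_i\log F_t(np_i)\le(1+o(1))\kappa n^\gamma/s=m+o(m)$. Markov's inequality yields

$$r_n(b)\le snb+m+o(m)=2m+o(m).$$

For the lower bound, let $B$ be the union of the cells with $np_i\le1$, and put $U=\log(1/np_i)$ on each such cell. We have $G(z)\sim\gamma(1-\gamma)^{-1}c^\gamma z^{1-\gamma}$ as $z\downarrow0$. So $nP(B)=O(n^\gamma)$, and there are numbers $\beta_n\sim\gamma(1-\gamma)^{-1}c^\gamma n^{\gamma-1}$ with

$$P(B\cap\{U\ge u\})\ge\beta_ne^{-(1-\gamma)u}\quad\text{for all }u\ge0.$$

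Compare with exponential variables, one coordinate at a time. The probability that $m$ specified observations lie in $B$ and have $\sum U\ge v$ is at least $\beta_n^m$ times a gamma tail probability, and hence at least

$$\beta_n^me^{-(1-\gamma)v}\{(1-\gamma)v\}^{m-1}/(m-1)!.\tag{5.1}$$

If exactly $m$ observations lie in $B$, the log-sum inequality gives

$$nI(P_n,D)\ge\sum U+(n-m)\log(1-m/n)\ge\sum U-m.$$

Take $v=nb+m$ and multiply (5.1) by $\binom nm\{1-P(B)\}^{n-m}$. Stirling's formula gives

$$r_n(b)\ge m\log(\kappa bn^{1+\gamma}/m^2)+2m+o(m)=2m+o(m).$$

**6. Discussion.** Groeneboom, Oosterhoff and Ruymgaart (1979) developed Stone's method into Sanov's theorem for the topology of setwise convergence. For the sets of Theorem 2 its upper bound gives only the exponent $a$, since their closures contain a measure of information $a$. Léonard and Najim (2002) allowed unbounded linear functionals having some exponential moment. In their rate function, a vanishing mass far out in the tail is charged at a linear price, and the same mechanism operates in Theorem 1.

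For the statistic $I(P_n,D_k)$, Kallenberg (1985), Quine and Robinson (1985) and Harremoës and Vajda (2010) let a finite number of cells grow with $n$. The tail bounds of Mardia et al. (2020) and Agrawal (2020) depend on $k$ and are void when it is infinite. The conditioning in Lemma 2.2 is used in those two papers. The weights $w(m)$ and their generating function are familiar in universal coding (Szpankowski (1998)). Convergence exponents are known to govern discontinuities of entropy (Harremoës and Topsøe (2001)), and Merhav (2026) studies large deviations of the linear statistic $\sum n_i\ell_i$ under the zeta law. We know of no earlier form of Theorems 1–4.

Theorem 1 also reaches Stone's first example. Let $P$ have a positive density on the line, with $Ee^{\theta x}<\infty$ for some $\theta>0$, and let $\Omega=\{Q\mid\int x\,dQ\ge\alpha\}$. The partition into $(-\infty,-L]$ and consecutive intervals of length $\delta$ has $\gamma=0$. By (P2),

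$$I(\Omega,D)\ge\theta\alpha-\log E\exp\{\theta(\max(x,-L)+\delta)\},$$

which tends to the exponent in Chernoff's inequality as $L\to\infty$ and $\delta\to0$.

On a countable space with $\gamma=0$ there is an exact replacement for Stone's condition. Let $\Omega_n$ be the set of $n$-point empirical measures in $\Omega$. *If $I(\Omega)<\infty$, then $e_n(\Omega)\to I(\Omega)$ if and only if $I(\Omega_n)\to I(\Omega)$.* Necessity follows from Lemma 2.1, which gives $e_n(\Omega)\ge(1-t)I(\Omega_n)-o(1)$ for each $t\in(0,1)$. For sufficiency, note that by (P2) an empirical measure of bounded information has mass at most $\eta_K$ beyond the $K$th cell, where $\eta_K\to0$. By (P1) its probability is at least $w(n)^K\exp\{-n(I(P_n)+\eta_K)\}$. Theorem 1 supplies the opposite bound.

Finally, $I(P_n,D)$ is the likelihood ratio statistic for testing the fit of $P$ on $D$. Let $\Lambda_n$ be the level it attains, suppose $\gamma_*=\gamma<1$, and sample from an alternative $Q$ with $0<I(Q,D)<\infty$. Then $I(P_n,D)\to I(Q,D)$ almost surely. Indeed, finite coarsenings give the lower limit. For the upper limit, bound the terms with $i>K$ by $P_n(X_i)\ell_i$, and note that $\sum Q(X_i)\ell_i<\infty$ by (P2). Theorem 2 now gives

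$$-n^{-1}\log\Lambda_n\to(1-\gamma)I(Q,D)\quad\text{almost surely.}$$

The best rate attainable from the cell counts is $I(Q,D)$ (Bahadur (1967), Raghavachari (1970)). So *the test has Bahadur efficiency $1-\gamma$*. For Zipf's law with exponent $s>1$, this is $1-1/s$.

When $\gamma=0$ the loss moves to the second order, and the geometric law is critical. Let $Q$ charge finitely many cells, and let $\sigma^2$ be the variance of $\log\{Q(X_i)/p_i\}$ under $Q$. We have $-\log\Lambda_n=nI(P_n,D)-r_n(I(P_n,D))$. Theorem 3(ii) and the delta method then determine the behaviour of

$$n^{-1/2}\{-\log\Lambda_n-nI(Q,D)\}.$$

For Poisson probabilities, or when $\rho<1$, it is asymptotically normal with mean $0$ and variance $\sigma^2$, as it is for finitely many cells. For the geometric law in (1.2), the limiting mean is $-2\{(\pi^2/6-1)I(Q,D)/\theta\}^{1/2}$. When $\rho>1$, it tends to $-\infty$ in probability.

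We have not determined the second-order term for $\gamma>0$ outside the case of Theorem 4.
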